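# Lower bounds for algorithmic correspondence in modal logic: SQEMA and its monotonicity-based version

Claude

*Autonomous unpublished manuscript*

**Abstract.** The algorithm SQEMA of Conradie, Goranko and Vakarelov computes first-order equivalents of modal formulae by eliminating their variables one at a time. Its authors remarked that it runs in nondeterministic polynomial time if the order of elimination is guessed. They expected that rules for choosing the order would make it polynomial.

We prove that deciding whether SQEMA, with its published rules, succeeds is PSPACE-hard, even when the only possible order is supplied. Choosing an order is NP-hard, even on inputs where every workable order gives an execution of polynomial length. The latter bound persists under any additional rules which still eliminate the variables one at a time, with equivalent first-order intermediate results.

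For the version of SQEMA whose Ackermann-rule tests monotonicity we obtain unconditional bounds. It succeeds on formulae of length polynomial in $n$ whose first-order equivalents all have quantifier rank at least $2^{n-1}$. Moreover, no class of formulae decidable in polynomial time contains all its successes and only elementary or canonical formulae.

## Introduction

It is undecidable whether a modal formula has a first-order equivalent on frames [3], so correspondence theory works with sufficient conditions. The syntactic ones, which define the Sahlqvist formulae [2] and the inductive formulae [10], are easy to check. A more liberal condition is the success of the algorithm SQEMA of Conradie, Goranko and Vakarelov [5]. This algorithm removes the variables of a formula by a modal form of Ackermann's lemma, and every formula on which it succeeds is elementary and canonical.

Three remarks in [5] concern the cost of this approach. The first is that SQEMA runs in nondeterministic polynomial time if the order of elimination is guessed. The second is the expectation that rules for determining the order can bring it down to polynomial time. Both are in Section 2.1 of that paper. The third, in Section 6, is that a stronger version, which tests monotonicity in place of polarity, may be more expensive. As a bound on the length of executions, the first remark fails because preprocessing can produce exponentially many disjuncts. That leaves open whether a better implementation could verify success quickly.

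The monotonicity-based version was developed in [4]. Later work includes Schmidt's ordered calculus [15], Georgiev's deterministic SQEMA [9] and the algorithm ALBA [6]. We know of no complexity lower bounds there which settle these remarks. In neighbouring areas, hardness is known for propositional forgetting [12] and for finding a cheapest order of Gaussian elimination [18], but in those settings every order succeeds. Takahashi [17] relates elementarity to the complexity of checking a fixed formula on finite frames.

This paper establishes the following bounds. All our inputs give a single disjunct after preprocessing.

- The sets of variables which can be eliminated with a first-order result may form any family containing the empty set. Finding an order of elimination is NP-hard, and under the strong exponential time hypothesis it cannot be done in time $(2-\varepsilon)^n\,\mathrm{poly}(|\varphi|)$ for $n$ variables (Theorems 3.1 and 3.3).
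- Success of SQEMA with its published rules is PSPACE-hard for formulae of modal depth 2, even when the order is given (Theorem 4.3). So it is not in NP unless NP = PSPACE.
- The monotonicity-based version succeeds on formulae of length polynomial in $n$ which have no first-order equivalent of quantifier rank below $2^{n-1}$ (Theorem 5.3).
- It is EXPTIME-hard to separate the successes of that version from the formulae which are neither elementary nor canonical (Theorem 5.4).

We borrow two ideas. On clauses, the Ackermann-rule performs the variable elimination of Davis and Putnam [8]. Making a recursion conditional on an accepting computation, as in Theorem 5.4, comes from lower bounds for boundedness in Datalog [7] and first-order rewritability in Horn description logics [1]. The additional difficulty here is that the Ackermann-rule cannot solve a recursion and is used only once for each variable.

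Section 1 recalls the algorithm, and Section 2 describes its action on clauses. Sections 3 and 4 treat the choice of the order and the success problem. Section 5 treats the monotonicity-based version, and Section 6 discusses the scope of the results.

## 1. Preliminaries

### 1.1. The algorithm

Inputs are formulae of the basic modal language, with one modality. During an execution, nominals and the inverse modalities $\Diamond^{-1},\Box^{-1}$ may appear. A formula is *pure* if it has no propositional variables. We call $\varphi$ *elementary* if a first-order sentence defines its class of frames, and *canonical* if it is valid on the canonical frame of $\mathbf K+\varphi$. The standard translation is denoted by $\mathrm{ST}$.

SQEMA puts $\neg\varphi$ in negation normal form and distributes conjunctions and diamonds over the disjunctions which are not under a box. Each resulting disjunct $\alpha$ starts a system with the single *equation* $\mathbf i\to\alpha$, where the nominal $\mathbf i$ names the current state. Equations are read globally and rewritten by the following rules [5, Section 2.2].

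- **$\wedge$-rule.** Replace $\beta\to\gamma\wedge\delta$ by $\beta\to\gamma$ and $\beta\to\delta$.
- **Shift rules.** Pass in either direction between $\beta\to\gamma\vee\delta$ and $\beta\wedge\neg\gamma\to\delta$, or between $\gamma\to\Box\delta$ and $\Diamond^{-1}\gamma\to\delta$.
- **$\Diamond$-rule.** Replace $\mathbf j\to\Diamond\gamma$ by $\mathbf j\to\Diamond\mathbf k$ and $\mathbf k\to\gamma$, with $\mathbf k$ new.
- **Polarity switching.** Interchange $p$ and $\neg p$ throughout the system.
- **Auxiliary rules.** Replace $\gamma\vee\neg\gamma$, $\gamma\vee\top$, $\gamma\to\top$ and $\bot\to\gamma$ by $\top$. Replace $\gamma\wedge\neg\gamma$ and $\gamma\wedge\bot$ by $\bot$. Replace $\gamma\vee\bot$, $\gamma\wedge\top$ and $\top\to\gamma$ by $\gamma$. Replace $\gamma\to\bot$ by $\neg\gamma$.
- **Ackermann-rule.** Suppose that the equations containing $p$ are $\alpha_1\to p,\dots,\alpha_k\to p$, with $p$ absent from the $\alpha_j$, and $\beta_1,\dots,\beta_l$, which are negative in $p$. Delete the former and substitute $\bigvee_j\alpha_j$ for $p$ in the latter.

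We take formulae up to negation normal form and up to associativity and commutativity. Either list in the Ackermann-rule may be empty. With polarity switching, this covers the replacement by $\top$ or $\bot$ of a variable having only one polarity, as in [5, Example 3.3]. SQEMA *succeeds* if some execution makes every system pure. The *length* of an execution is the total number of symbols in it.

We write $\mathrm{SQEMA}^{\mathrm{mon}}$ for the version in which the $\beta_j$ need only be downwards monotone in $p$.

**Definition 1.1.** A set $S$ of variables of $\varphi$ is *eliminable* if $\exists S\,\mathrm{ST}(\neg\varphi,x)$ is equivalent to a first-order formula in $R$, equality and the predicates for the other variables. An enumeration of the variables is a *first-order order* if all its initial segments are eliminable.

**Lemma 1.2.** *Let $\neg\varphi$ give a single disjunct. At any point in an execution of SQEMA or $\mathrm{SQEMA}^{\mathrm{mon}}$, the set of variables removed by the Ackermann-rule is eliminable. If the execution succeeds, then $\varphi$ has a first-order order.*

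*Proof.* The Ackermann-rule has the effect of quantifying $p$ existentially, because $\bigvee_j\alpha_j$ is the least possible value of $p$ and the $\beta_j$ are downwards monotone. Polarity switching complements a predicate. The other rules preserve global truth of the system in both directions, once new nominals are existentially quantified. So the standard translation of the current system gives the required formula. Variables which disappear through the auxiliary rules can be placed at the end of the order. ∎

### 1.2. Labelled graphs as frames

We use the variable-free formulae
$$c_j=\Diamond(\Diamond^{2j}\top\wedge\Box^{2j+1}\bot),\qquad j\ge1,$$
and call them *bits*. Let $G$ be a nonempty digraph whose vertices are labelled by subsets of $\{1,\dots,b\}$. The frame $\mathfrak F(G)$ extends $G$ by a point $w$ and a chain $d_{2b+2}R\cdots Rd_1Rd_0$. The successors of $w$ are exactly the vertices of $G$. Each vertex also sees $d_{2b+2}$, and it sees $d_{2j}$ for each $j$ in its label.

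For $j\le b$, the bit $c_j$ holds at a vertex iff $j$ is in its label. No bit holds at a successor of a vertex which lies outside $G$. The formula
$$\eta=\neg c_{b+1}\wedge\Diamond^{2b+3}\top$$
holds at $w$ only.

Let $\equiv_r$ denote agreement on first-order sentences of quantifier rank at most $r$. If $G\equiv_rG'$, then $(\mathfrak F(G),w)\equiv_r(\mathfrak F(G'),w)$, since in the Ehrenfeucht–Fraïssé game the added points can be answered identically. For these games see [13].

## 2. SQEMA on modal clauses

### 2.1. Resolvents

A *clause* is a disjunction of literals, pure formulae, and formulae $\Box C$ where $C$ is again a clause. It is *trivial* if one of these nested disjunctions has two disjuncts $\gamma$ and $\neg\gamma$. For a finite set $\Gamma$ of clauses, put
$$\varphi_\Gamma=\neg\bigwedge_{C\in\Gamma}\Box C,\qquad g=\Diamond^{-1}\mathbf i,\qquad E(\Gamma)=\{g\to C:C\in\Gamma\}.$$
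On input $\varphi_\Gamma$, the $\wedge$-rule and the shift rules lead to $E(\Gamma)$. On input $\eta\to\varphi_\Gamma$ there is one further equation, $\mathbf i\to\eta$, which is pure and can be ignored.

We say that $\Gamma$ is *ready for $p$* if each clause with a positive occurrence of $p$ has the form $p\vee D$, with $p$ absent from $D$. A *resolvent* is then obtained from a clause with no positive occurrence of $p$ by replacing each occurrence of $\neg p$, independently, by $\neg g\vee D$ for some $p\vee D\in\Gamma$. Let $\mathrm{Res}_p\Gamma$ be the set of resolvents. It includes the clauses which do not contain $p$.

**Lemma 2.1.**

1. *If $\Gamma$ is ready for $p$, then SQEMA can transform $E(\Gamma)$ into $E(\mathrm{Res}_p\Gamma)$.*
2. *If $C$ is trivial, then SQEMA can reduce $g\to C$ to $\top$.*
3. *If $C$ is valid, then $\mathrm{SQEMA}^{\mathrm{mon}}$ can disregard $g\to C$.*

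*The transformations in (1) and (2) have polynomial length if every clause has at most one occurrence of a negative literal.*

*Proof.* A subformula of a right-hand side which lies only under disjunctions and boxes can be made the whole right-hand side by shifts. If it is a conjunction, we can split it and undo the shifts. If it is $\top$, or a disjunction with complementary disjuncts, the auxiliary rules reduce the equation to $\top$. This proves (2).

For (1), shift each $g\to p\vee D$ to $g\wedge\neg D\to p$ and apply the Ackermann-rule. Every $\neg p$ becomes $\bigwedge_D(\neg g\vee D)$, and we split these conjunctions. With at most one negative literal in each clause there are at most $|\Gamma|^2$ resolvents, each produced in polynomially many steps.

For (3), a valid equation is downwards monotone in every variable and remains valid under substitution. So it never obstructs the stronger rule. ∎

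### 2.2. Horn clauses

Fix *working variables* $u_1<\dots<u_n$, to be eliminated in this order. The negative occurrences of working variables in a clause are its *premises*. A clause is *Horn* if it has either no positive occurrence of a working variable, or exactly one, called its *head*. The head must belong to the outermost disjunction and must not also be a premise. Other variables are unrestricted.

An *unfolding* of a set $\Pi$ of Horn clauses is a finite rooted tree of clauses from $\Pi$. Each premise at a node is either *open*, or *closed* by a child of its own whose head is that variable. The *clause of the unfolding* is defined recursively: in the root, replace each closed premise $\neg u$ by $\neg g\vee D$, where $u\vee D$ is the clause of the corresponding subtree.

The *trace* of a premise lists the head of the root, if there is one, and then the variables of the premises on the path down to and including the given premise. A sequence of variables is *proper* if between any two occurrences of a variable there is a larger variable. An unfolding is *proper* if all its traces are.

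An unfolding has *level $k$* if its closed premises lie in $\{u_1,\dots,u_k\}$, while its open premises and the head of its root, if any, do not. Let $\Pi_k$ be the set of clauses of proper unfoldings of level $k$. Thus $\Pi_0=\Pi$. A *loop* is an unfolding whose root has a head $u$, in which $u$ is also an open premise and all closed premises are smaller than $u$.

**Lemma 2.2.** *For $k<n$, the set $\Pi_k$ is ready for $u_{k+1}$, and $\mathrm{Res}_{u_{k+1}}\Pi_k$ consists of $\Pi_{k+1}$ and the clauses of some loops.*

*Proof.* Write $u=u_{k+1}$. A proper unfolding of level $k$ with head $u$ has no open premise $u$, since only smaller variables could separate the two. This gives readiness.

A trace in a proper unfolding of level $k+1$ passes at most one closed premise $u$. Cutting at these premises gives proper unfoldings of level $k$, and exhibits the clause as a resolvent.

Conversely, a resolvent is the clause of an unfolding of level $k+1$ assembled from proper pieces. In any trace, $u$ occurs at most once. Two occurrences of a smaller variable lie in one piece or are separated by $u$. Larger variables occur only as the head of the root or as an open premise. So the unfolding is proper or is a loop. ∎

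## 3. Choosing the order of elimination

Let $P$ be a finite set of variables. For $1\le m\le M$, let $A_m,B_m$ be disjoint subsets of $P$ with $A_m\ne\emptyset$. The $m$-th pair *excludes* $S\subseteq P$ if $A_m\subseteq S$ and $B_m\cap S=\emptyset$.

**Theorem 3.1.** *From these data one can compute in polynomial time a formula $\varphi$ with set of variables $P$ such that:*

1. *a set is eliminable iff no pair excludes it;*
2. *every first-order order is followed by a successful execution of SQEMA of polynomial length.*

*Proof.* Choose distinct conjunctions $\lambda_0,\dots,\lambda_M$, each fixing the values of all bits in one common block, and two further bits $\sigma,\tau$. The group $\Gamma_0$ consists of
$$\neg\lambda_0\vee\neg\sigma\vee p,\qquad \neg\lambda_0\vee\neg\tau\vee\neg p\qquad(p\in P).$$
It serves only to give every variable both polarities. For $m\ge1$ and $A_m=\{a_1,\dots,a_k\}$, the group $\Gamma_m$ consists of
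$$
\begin{array}{l}
\neg\lambda_m\vee\neg\sigma\vee a_1,\\
\neg\lambda_m\vee\neg a_j\vee a_{j+1}\qquad(1\le j<k),\\
\neg\lambda_m\vee\neg\tau\vee\neg a_k,\\
\neg\lambda_m\vee\bigvee B_m\vee\Box(\neg\lambda_m\vee\neg a_k)\vee a_1.
\end{array}
$$
We regard these clauses as the arcs of the path $\sigma,a_1,\dots,a_k,\tau$, together with a *back arc* from $a_k$ to $a_1$. Let $\varphi=\varphi_\Gamma$, where $\Gamma$ is the union of the groups.

*Executions.* Consider a sequence of distinct variables with no excluded initial segment. We eliminate them by Lemma 2.1. Each literal of group $m$ lies in a disjunction containing the disjuncts of $\neg\lambda_m$, and this remains so in resolvents. Hence resolvents between different groups are trivial, and we delete them. In group 0, an elimination replaces two clauses by a pure one.

We claim that, after a segment $S$ has been eliminated, the clauses of group $m\ge1$ correspond to the nonempty walks with interior in $S$ and endpoints outside $S$. Walks through the back arc are omitted if $B_m\cap S\ne\emptyset$.

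Such a walk uses the back arc at most once, for otherwise $S$ would be excluded. The only negative literal of its clause comes from its first vertex, if that is a variable. The positive literals are its last vertex, if that is a variable, and the members of $B_m$, if the back arc is used. They all lie in the outermost disjunction.

Assume the claim for $S$, and let $p$ be the next variable. A walk from $p$ to $p$ would traverse the whole cycle, so $S\cup\{p\}$ would be excluded. Hence the clauses are ready for $p$. If $p\in A_m$, resolution concatenates walks at $p$. If $p\in B_m$, it removes the clauses using the back arc, because $\neg p$ does not occur in this group. Otherwise the group is unchanged. This proves the claim.

At most two of the walks start at any vertex, and each has at most $2|A_m|+1$ arcs. So the execution has polynomial length.

*A set $S$ which is not excluded is eliminable.* Group $m$ depends on the variables only at points satisfying $\lambda_m$, and the $\lambda_m$ are mutually exclusive. So $\exists S$ distributes over the groups, and we may treat each alone. Group 0 admits any order. For $m\ge1$, enumerate $S$ starting with a member of $B_m$, if $S$ has one. The $m$-th pair then excludes no initial segment, so the execution above and Lemma 1.2 apply.

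*A set $S$ excluded by the $m$-th pair is not eliminable.* Let $G$ be a finite digraph whose vertices all satisfy $\lambda_m$, with $\sigma$ and $\tau$ arbitrary. Make the variables outside $S$ false throughout $\mathfrak F(G)$. These include all of $B_m$.

If $\neg\varphi$ holds at $w$, then the variables of $A_m$ hold at every vertex from which a $\sigma$-vertex is reachable, and so none of these vertices satisfies $\tau$. Conversely, suppose that none of them satisfies $\tau$. Then $\neg\varphi$ holds at $w$ when $A_m$ is made true exactly at these vertices and everything else is false. Thus $\exists S\,\mathrm{ST}(\neg\varphi,x)$ holds at $w$ iff there is no path from a $\tau$-vertex to a $\sigma$-vertex. This property is not invariant under any $\equiv_r$ [13].

This proves (1), and (2) follows from (1) and the executions described above. ∎

**Corollary 3.2.** *Every family of subsets of $P$ which contains $\emptyset$ is the family of eliminable sets of some formula.*

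*Proof.* Use the pair $(S,P\setminus S)$ for each $S$ outside the family. ∎

For example, there is an elementary formula in any given number of variables from which no nonempty proper subset of the variables can be eliminated.

**Theorem 3.3.** *From a CNF $\theta$ in $n$ variables one can compute in polynomial time an elementary formula $\varphi$ in $n+2$ variables such that:*

1. *if $\theta$ is satisfiable, then SQEMA has a successful execution on $\varphi$ of polynomial length;*
2. *if $\theta$ is unsatisfiable, then $\varphi$ has no first-order order.*

*Proof.* Delete tautological clauses from $\theta$ and take two new variables $y,z$. Apply Theorem 3.1 to the pair $(\{z\},\{y\})$ and, for each clause $K$ of $\theta$, the pair
$$\big(\{y\}\cup\{x:\neg x\in K\},\ \{z\}\cup\{x:x\in K\}\big).$$
The set of all variables is not excluded, so $\varphi$ is elementary.

The first pair forces $y$ to precede $z$. The pair for $K$ excludes exactly the sets which contain $y$, omit $z$, and falsify $K$ when read as assignments. So in a first-order order, the segment ending with $y$ satisfies $\theta$. Conversely, given a satisfying assignment, list the true variables, then $y$, then $z$, then the false variables. No initial segment is excluded. ∎

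Consequently, success is NP-hard for SQEMA and for every extension for which Lemma 1.2 holds. The same bound applies to finding an order, since an order for $\varphi$ yields an assignment which can be checked against $\theta$.

The strong exponential time hypothesis [11] implies that satisfiability of CNFs cannot be decided in time $(2-\varepsilon)^n\,\mathrm{poly}(|\theta|)$ for any $\varepsilon>0$. Only two variables were added, so this lower bound also carries over.

## 4. Deciding success when the order is known

### 4.1. An invariant of all executions

To show that SQEMA fails, we must control every possible use of its rules. The *matrix* of an equation $\alpha\to\beta$ is $\neg\alpha\vee\beta$. If an auxiliary rule has removed the arrow, the formula is its own matrix.

Call a formula *universal* if it is built from literals, $\neg\mathbf i$, $\top$ and $\bot$ by $\wedge,\vee,\Box,\Box^{-1}$. We assign to it a set of rooted trees, whose edges are directed and whose nodes carry multisets of labels.

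- A literal, $\neg\mathbf i$ or $\top$ gives one node with that label, and $\bot$ gives one unlabelled node.
- The trees of $\gamma\wedge\delta$ are those of $\gamma$ together with those of $\delta$.
- A tree of $\gamma\vee\delta$ is obtained by merging the roots of a tree of $\gamma$ and a tree of $\delta$.
- A tree of $\Box\gamma$ is obtained from a tree of $\gamma$ by adding a new root with an edge to the old one. For $\Box^{-1}\gamma$ the edge is reversed.

A tree is *trivial* if some node carries $\top$ or two complementary literals. For a system $E$ with universal matrices, let $T(E)$ be the set of their nontrivial trees, with the roots forgotten and up to isomorphism.

**Lemma 4.1.** *Let $\Gamma$ consist of clauses built from literals by $\vee$ and $\Box$, and let $E$ occur in an execution of SQEMA on $\varphi_\Gamma$. Then the matrices of $E$ are universal. Up to the renaming caused by polarity switching:*

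1. *every rule other than the Ackermann-rule preserves $T(E)$;*
2. *if the Ackermann-rule applies to $p$, then no tree of $T(E)$ contains both $p$ and $\neg p$;*
3. *if moreover $T(E)=T(E(\Delta))$, with $\Delta$ ready for $p$, then the resulting system $E'$ satisfies $T(E')=T(E(\mathrm{Res}_p\Delta))$.*

*Proof.* The initial matrix is universal. The $\Diamond$-rule does not apply to equations with universal matrices, and the other rules preserve universality.

Call a formula *safe* if it is true, under every valuation, at an isolated irreflexive point not named by $\mathbf i$. We claim that every matrix, and every conjunction inside a matrix, is safe. This holds for $\neg\mathbf i\vee\bigwedge\Box C$, and the rules preserve it as follows.

- A shift leaves the conjunctions unchanged. It either leaves the matrix unchanged or produces one with a disjunct beginning with $\Box$ or $\Box^{-1}$.
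- The $\wedge$-rule replaces a safe conjunction by its conjuncts.
- The auxiliary rules replace subformulae by equivalent ones, and polarity switching is a substitution.
- In the Ackermann-rule, $\neg\alpha_j\vee p$ is safe and $p$ is absent from $\alpha_j$. So the substituted conjunction $\bigwedge_j\neg\alpha_j$ is safe. Substitution instances of safe formulae are also safe.

It follows that neither $\gamma\wedge\bot$ nor $\gamma\wedge\neg\gamma$ ever occurs in a matrix.

(1) Shifts at most move the root, and the $\wedge$-rule divides the trees between two equations. An auxiliary rule used on a left-hand side acts on the matrix as its dual. If $\gamma\vee\neg\gamma$ occurs in a matrix, then both $\gamma$ and $\neg\gamma$ are universal, so $\gamma$ has no modalities or nominals. Each tree of $\gamma\vee\neg\gamma$ is then a single node whose labels form a valid disjunction, and is therefore trivial. So this subformula may be replaced by $\top$. The remaining changes to a matrix are from $\gamma\vee\top$ to $\top$, and from $\gamma\vee\bot$ or $\gamma\wedge\top$ to $\gamma$. These also preserve the nontrivial trees.

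(2) The trees of $\alpha_j\to p$ contain one $p$ and no $\neg p$. The other trees contain no positive $p$.

(3) Take a tree without positive $p$. At each occurrence of $\neg p$, attach a tree of some $\alpha_j\to p$ by merging the nodes carrying the two literals and erasing those literals. The trees so obtained are exactly the trees of $E'$. A trivial constituent gives a trivial result, because its triviality cannot involve $p$. So on nontrivial trees this is the operation $\mathrm{Res}_p$.

If the polarity of $p$ has been switched, the roles of $p$ and $\neg p$ are interchanged. Then every tree of $T(E)$ has at most one $\neg p$, since the rule applies, and at most one $p$, since $\Delta$ is ready. Both operations therefore join the same pairs of trees. ∎

### 4.2. Proper unfoldings evaluate quantified Boolean formulae

Let $\Phi=Q_1x_1\cdots Q_mx_m\,\theta$, where $\theta$ is a nonempty disjunction of conjunctions of literals. Deciding the truth of such formulae is PSPACE-complete [16]. For $a\in\{0,1\}^j$, let $\Phi_j(a)$ be $Q_{j+1}x_{j+1}\cdots Q_mx_m\,\theta$ with $a$ substituted for $x_1,\dots,x_j$.

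The working variables, in decreasing order, are
$$r_0>e_1>t_1>f_1>v_1>r_1>e_2>\dots>e_m>t_m>f_m>v_m>r_m>e_{m+1}.$$
Informally, $e_j$ enters the $j$-th quantifier and $r_j$ returns to it. The variable $f_j$ records $x_j=0$, and the pair $t_j,v_j$ records $x_j=1$.

Let $z$ be one further variable, and write $h\Leftarrow b_1,\dots,b_k$ for the clause $\neg z\vee h\vee\neg b_1\vee\dots\vee\neg b_k$. The set $\Pi$ consists of the following Horn clauses.

- For every $j$: $\ e_j\Leftarrow f_j$; $\ f_j\Leftarrow e_{j+1}$; $\ t_j\Leftarrow v_j$; $\ v_j\Leftarrow e_{j+1}$; and the *facts* $\neg z\vee f_j$ and $\neg z\vee v_j$.
- If $Q_j=\exists$: $\ e_j\Leftarrow t_j$ and $r_j\Leftarrow r_{j-1}$.
- If $Q_j=\forall$: $\ r_j\Leftarrow t_j$ and $r_j\Leftarrow r_{j-1},f_j$.
- For every disjunct $K$ of $\theta$: the clause with head $e_{m+1}$ whose premises are $r_m$, all $f_j$ with $x_j\in K$, and all $v_j$ with $\neg x_j\in K$, written in the same form.
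- The *goal* $\neg z\vee\neg e_1$ and the *exit* $\neg z\vee r_0\vee\Box z$.

The *memory* of a sequence is the set of variables having an occurrence which no larger variable follows. Appending $u$ changes the memory $\mu$ to
$$\{u'\in\mu:u'>u\}\cup\{u\}.$$
A proper sequence remains proper after this step iff $u\notin\mu$. So a premise closed by a fact tests that its variable is absent from the memory.

**Lemma 4.2.** *$\Phi$ is true iff there is a proper unfolding which has the goal as its root, has no open premises, and uses the exit.*

*Proof.* Suppose that $\Phi$ is true. Say that $\mu$ *encodes* $a\in\{0,1\}^j$ if, for all $i\le j$, we have $f_i\in\mu$ iff $a_i=0$, and $v_i\in\mu$ iff $a_i=1$. We prove the following by downward induction on $j$.

> Suppose that $\Phi_j(a)$ is true, and that a premise $e_{j+1}$ has a proper trace whose memory encodes $a$ and omits $r_j$. Then this premise can be unfolded properly so as to leave just one open premise, namely $r_j$, reached through variables smaller than $r_j$.

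For $j=m$, use a disjunct of $\theta$ which is true under $a$. The premises of its clause are absent from the memory. Close all of them except $r_m$ by facts.

Now let $e_j$ be a premise with memory $\mu$, as in the statement for $j-1$. The least member of $\mu$ is $e_j$. If $Q_j=\exists$, choose a value of $x_j$ which makes $\Phi_j$ true, and use the corresponding one of the first two paths below. If $Q_j=\forall$, use the third.
$$
\begin{array}{l}
e_j,\ f_j,\ e_{j+1},\dots,r_j,\ r_{j-1};\\
e_j,\ t_j,\ v_j,\ e_{j+1},\dots,r_j,\ r_{j-1};\\
e_j,\ f_j,\ e_{j+1},\dots,r_j,\ t_j,\ v_j,\ e_{j+1},\dots,r_j,\ r_{j-1}.
\end{array}
$$
At the displayed occurrences of $e_{j+1}$ the memory is $\mu\cup\{f_j,e_{j+1}\}$ or $\mu\cup\{t_j,v_j,e_{j+1}\}$, so the induction hypothesis fills the gaps. In the third path, $t_j$ is absent from the memory when it is appended, and it erases $f_j$. The extra premise $f_j$ in the last step can therefore be closed by a fact. This completes the induction. Apply the case $j=0$ to the goal, and close $r_0$ by the exit.

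Conversely, follow the trace of an occurrence of $r_0$ in a proper unfolding of the goal. At any position, let $u$ be the current variable and $\mu$ the memory. Put $a_i=0$ if $f_i\in\mu$, and $a_i=1$ otherwise. We claim that:

- (a) if $u\le f_i$, then $f_i\in\mu$ or $\{t_i,v_i\}\subseteq\mu$;
- (b) if $Q_i=\forall$ and $t_i\in\mu$, then $\Phi_i(a_1,\dots,a_{i-1},0)$ is true;
- (c) if $u=r_i$, then $\Phi_i(a_1,\dots,a_i)$ is true.

All three are vacuous at the initial $e_1$. Consider a step from $u$ to $u'$. By properness, every premise of the clause used lies outside $\mu$. The part of the memory above $u'$ does not change.

For (a), the case $u'=f_i$ is immediate. If $u'=v_i$, then either $u=t_i$, and we are done, or $u=e_{m+1}$. In the latter case $v_i\notin\mu$, so $f_i\in\mu$ by (a), and $f_i$ is retained. If $u'<v_i$, inspection of the clauses gives $u\le f_i$, and (a) is inherited.

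For (b), if $u'>t_i$ there is nothing to prove, and if $u'<t_i$ the statement is inherited. If $u'=t_i$, then $u=r_i$ and $t_i\notin\mu$. So $a_i=0$ by (a), and (c) gives the conclusion.

For (c), let $u'=r_i$, so that $a_1,\dots,a_i$ do not change. If $i=m$, the clause used comes from a disjunct $K$. For $x_j\in K$ we have $f_j\notin\mu$, so $a_j=1$. For $\neg x_j\in K$ we have $v_j\notin\mu$, so $a_j=0$ by (a). Hence $\theta$ is true.

If $i<m$, then $u=r_{i+1}$, and $\Phi_{i+1}(a_1,\dots,a_{i+1})$ is true by (c). This suffices when $Q_{i+1}=\exists$. When $Q_{i+1}=\forall$, we have $f_{i+1}\notin\mu$. So $a_{i+1}=1$ and, by (a), $t_{i+1}\in\mu$. Then (b) supplies the value $0$ as well.

At $r_0$, statement (c) says that $\Phi$ is true. ∎

### 4.3. The reduction

**Theorem 4.3.** *Deciding whether SQEMA succeeds is PSPACE-hard. This holds for formulae of modal depth 2, supplied with an order of the variables which every successful execution must follow.*

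*Proof.* List the working variables above as $u_1<\dots<u_n$. For $1\le k\le n$, define the clause
$$L_k=z\vee\neg u_k\vee\bigvee_{q\in\{u_{k+1},\dots,u_n,z\}}(\Box q\vee\Box\neg q).$$
Put $\Delta_k=\Pi_k\cup\{L_{k+1},\dots,L_n\}$. The input is $\varphi_{\Delta_0}$ and the order is $u_1,\dots,u_n,z$.

By Lemma 2.2, $\Delta_k$ is ready for $u_{k+1}$. Its resolvents are the members of $\Delta_{k+1}$, the clauses of some loops, and the resolvents of $L_{k+1}$. The clauses of loops are trivial, since here all premises lie in the outermost disjunction. The resolvents of $L_{k+1}$ are trivial, since they contain $z\vee\neg z$. So SQEMA can reach $E(\Delta_n)$ by Lemma 2.1.

The clauses of $\Delta_n=\Pi_n$ come from the proper unfoldings of the goal without open premises. Their disjuncts are copies of $\neg z$ and $\neg g$ and, if the exit is used, of $\Box z$. If $\Phi$ is false, then by Lemma 4.2 the system is negative in $z$, and SQEMA succeeds.

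Now take any execution, ignoring applications of the Ackermann-rule to absent variables. We claim that its first $k\le n$ applications of that rule eliminate $u_1,\dots,u_k$, and leave the set of trees $T(E(\Delta_k))$, up to polarity. This holds for $k=0$. For $k<n$, the tree of $g\to L_{k+1}$ is nontrivial and contains both polarities of every remaining variable except $u_{k+1}$. By Lemma 4.1, only $u_{k+1}$ can be eliminated next, and the resulting set of trees is $T(E(\Delta_{k+1}))$. This proves the claim.

If $\Phi$ is true, then by Lemma 4.2 some tree of $T(E(\Delta_n))$ contains $z$ and $\neg z$ at different nodes. By Lemma 4.1 this tree persists, and the Ackermann-rule never applies to $z$. So SQEMA succeeds iff $\Phi$ is false. Since PSPACE is closed under complement, the theorem follows. ∎

## 5. The monotonicity-based version

### 5.1. Exponentially many rounds with few variables

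Let $n\ge1$. A block of $n+1$ bits gives each point $x$ of any frame a number $\mathrm{time}(x)<2^{n+1}$. For $t>0$, let $\nu(t)$ be the exponent of 2 in $t$. For $k\le n$, let the variable-free formula $K_k$ say that the time is an odd multiple of $2^k$. We shall store round $t$ of a recursion in the variable $p_{\nu(t)}$.

Take some further bits $\delta_e$, called *directions*. Let $\iota$ and $\rho$ be variable-free formulae such that:

- $\iota$ implies that the time is 1;
- $\rho$ implies that the time $t$ is at least 2, and that every successor satisfying some $\delta_e$ has time $t-1$.

The second condition can itself be written in polynomial length. The $j$-th digit of $t-1$ is a short Boolean combination $F_j$ of the digits of $t$. If $c$ is the bit holding that digit, we require $F_j\to\Box(\delta_e\to c)$ and $\neg F_j\to\Box(\delta_e\to\neg c)$.

With working variables $p_0<\dots<p_n$, let $\Pi(\iota,\rho)$ consist of $\neg\iota\vee p_0$ and, for all distinct $k,l\le n$, the Horn clauses
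$$\neg\rho\vee\neg K_k\vee p_k\vee\bigvee_e\Box(\neg\delta_e\vee\neg K_l\vee\neg p_l).$$

**Lemma 5.1.** *Let $\Gamma$ consist of $\Pi(\iota,\rho)$ and some Horn clauses without a head. Then $\mathrm{SQEMA}^{\mathrm{mon}}$ can eliminate $p_0,\dots,p_n$ from $E(\Gamma)$. Apart from valid equations, what remains comes from unfoldings with a headless root and no open premises.*

*Proof.* By Lemmas 2.1 and 2.2, it suffices to show that the clause of every loop is valid. A loop has a trace $p_{l_0},\dots,p_{l_s}$ with $s\ge1$, where $l_0=l_s=h$ and $l_j<h$ for $0<j<s$. If its clause is false at $x_0$, there is a path $x_0Rx_1R\cdots Rx_s$ with
$$\mathrm{time}(x_j)=\mathrm{time}(x_0)-j,\qquad \nu(\mathrm{time}(x_j))=l_j.$$
Between two distinct odd multiples of $2^h$ lies a multiple of $2^{h+1}$. So some $l_j$ exceeds $h$, a contradiction. ∎

### 5.2. Quantifier rank of the first-order equivalents

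Use two directions $\delta_1,\delta_2$, and put $M=2^n$. We define labelled trees $P_t$ for $1\le t\le2^n$, and $N_t^1,N_t^2$ for $2\le t\le2^n$. Their roots have time $t$, and edges lead from parent to child.

The tree $P_1$ is a single vertex. For $t\ge2$, the root of $P_t$ has, in each direction, one copy of $P_{t-1}$ and, if $t\ge3$, also $M$ copies of each of $N_{t-1}^1$ and $N_{t-1}^2$. Here a subtree is *in direction $e$* if its root is given the bit $\delta_e$ and not the other direction. The tree $N_t^e$ is $P_t$ without its copy of $P_{t-1}$ in direction $e$.

**Lemma 5.2.** *If $2r+2\le t\le2^n$, then $P_t\equiv_rN_t^e$, with the roots distinguished.*

*Proof.* For $r=0$, the roots have the same label. Assume the lemma for $r$, and let $t\ge2r+4$.

We use two standard facts about trees with pebbles. Replacing an unpebbled subtree by an $\equiv_r$-equivalent one preserves $\equiv_r$. So does deleting an unpebbled subtree which has at least $r$ unpebbled isomorphic siblings. Since $M-1\ge r$, the induction hypothesis now gives:

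> $(*)$ When one pebble has been placed, deleting an unpebbled copy of $P_{t-1}$ or $P_{t-2}$ from $P_t$ preserves $\equiv_r$.

Regard $N_t^e$ as $P_t$ without a subtree $X$, a copy of $P_{t-1}$. If Spoiler's first move, in either tree, lies outside $X$, Duplicator copies it. By $(*)$ she survives $r$ more rounds.

Otherwise Spoiler chooses some $x\in X$. In at least one direction $d$, the copy of $P_{t-2}$ attached to the root of $X$ does not contain $x$. Delete it, using $(*)$. This turns $X$ into a copy of $N_{t-1}^d$. The root now has $M+1$ copies of $N_{t-1}^d$ in direction $e$, of which $M$ are unpebbled. Deleting one of these again preserves $\equiv_r$. The result is isomorphic to $N_t^e$, and the image of $x$ is Duplicator's reply. ∎

**Theorem 5.3.** *For $n\ge1$ there is a formula $\varphi_n$, with $n+1$ variables and of length polynomial in $n$, on which $\mathrm{SQEMA}^{\mathrm{mon}}$ succeeds and whose local and global first-order equivalents all have quantifier rank at least $2^{n-1}$. The bound holds even for equivalence on finite frames.*

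*Proof.* Let $\iota$ and $\rho$ express exactly the two conditions of Section 5.1. Put $\Gamma=\Pi(\iota,\rho)\cup\{\neg p_n\}$ and $\varphi_n=\eta\to\varphi_\Gamma$. The algorithm succeeds by Lemma 5.1.

Since $\eta$ holds only at $w$, the formula $\varphi_n$ is valid on $\mathfrak F(G)$ iff it is valid at $w$. This happens iff no valuation makes $\Gamma$ true at all vertices of $G$.

In $P_{2^n}$, the clauses force $p_{\nu(t)}$ at the root of each copy of $P_t$, by induction on $t$. They therefore force $p_n$ at the root, and $\varphi_n$ is valid.

In $N_{2^n}^1$, make $p_k$ true exactly at the roots of the copies of those $P_t$ with $\nu(t)=k$. All vertices of time 1 then satisfy $p_0$. A vertex of time $t$ with a copy of $P_{t-1}$ in both directions is the root of a copy of $P_t$. Finally, $p_n$ holds nowhere. So $\Gamma$ holds at all vertices, and $\varphi_n$ is refuted at $w$.

By Lemma 5.2, the two frames, with $w$ distinguished, agree up to quantifier rank $2^{n-1}-1$. ∎

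Thus no method which covers the successes of $\mathrm{SQEMA}^{\mathrm{mon}}$ can return first-order formulae of polynomial size, even if repeated subformulae are shared.

### 5.3. No polynomial-time class covers the successes

**Theorem 5.4.** *For every language $L$ in EXPTIME there is a polynomial-time map $y\mapsto\varphi_y$ such that:*

1. *if $y\notin L$, then $\mathrm{SQEMA}^{\mathrm{mon}}$ succeeds on $\varphi_y$;*
2. *if $y\in L$, then $\varphi_y$ is neither elementary nor canonical.*

*Proof.* Take a deterministic one-tape machine for $L$ which halts on $y$ in fewer than $2^n$ steps, where $n>|y|$ is polynomial in $|y|$. We may use a cyclic tape with $2^{n+2}$ cells, and repeat the halting configuration forever. Let $s(t,i)$ be the content of cell $i$ at time $t\ge1$, including the state if the head is there. There is a fixed function $f$ with
$$s(t+1,i)=f\big(s(t,i-1),s(t,i),s(t,i+1)\big).$$
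We may assume that $y\in L$ iff $s(2^n,0)$ is a designated accepting symbol.

Use further blocks of bits for a position and a symbol, three directions $\delta_{-1},\delta_0,\delta_1$, and two bits $\sigma,\tau$. Define the following variable-free formulae.

- $\iota$ says that the time is 1 and the symbol is $s(1,i)$, where $i$ is the position.
- $\rho$ says that the time $t$ is at least 2 and that, for some symbols $a_{-1},a_0,a_1$, the current symbol is $f(a_{-1},a_0,a_1)$ and every $\delta_e$-successor has time $t-1$, position $i+e$ and symbol $a_e$.
- $\mathsf{acc}$ says that the time is $2^n$, the position is 0 and the symbol is the accepting one.

Positions are compared digit by digit, as times are, so these formulae can be written in polynomial time. Put $\varphi_y=\eta\to\varphi_\Gamma$, where
$$\Gamma=\Pi(\iota,\rho)\cup\{\ \neg\sigma\vee z,\quad\neg\tau\vee\neg z,\quad z\vee\neg\mathsf{acc}\vee\neg p_n\vee\Box\neg z\ \}.$$
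The variable $z$ is not a working variable, so the three added clauses have no head.

(1) Eliminate $p_0,\dots,p_n$ by Lemma 5.1. Let $p_k\vee D$ be the clause of an unfolding of $\Pi(\iota,\rho)$ without open premises. By induction on the unfolding, any point with time $t$ and position $i$ at which $D$ is false has symbol $s(t,i)$. Indeed, at a leaf the point satisfies $\iota$. At any other node it satisfies $\rho$ and has, in each direction, a successor with the correct symbol.

Hence, if $y\notin L$, each $\neg\mathsf{acc}\vee D$ is valid, and so are all clauses arising from the last clause of $\Gamma$. Only $\neg\sigma\vee z$ and $\neg\tau\vee\neg z$ remain to be considered, and Lemma 2.1 eliminates $z$.

(2) Let $y\in L$. For $N\ge1$, define a labelled graph $G_N$ with two kinds of vertices.

- There is a vertex $(t,i,e)$ for each $1\le t<2^n$, position $i$ and direction $e$. It has this time, position and direction, and the symbol $s(t,i)$. If $t\ge2$, it sees the three vertices $(t-1,i+e',e')$.
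- There are vertices $x_0,\dots,x_N$, which satisfy $\mathsf{acc}$ and have no direction. Each sees the three vertices $(2^n-1,e,e)$, and $x_{j+1}$ also sees $x_j$.

Let $\sigma$ hold only at $x_0$, and $\tau$ only at $x_N$, among the vertices. Then $\iota$ holds at the vertices of time 1, and $\rho$ at all the others. If $\Gamma$ held at every vertex, then $p_{\nu(t)}$ would hold at each vertex of time $t$. So $z$ would hold successively at $x_0,\dots,x_N$, contradicting $\neg\tau\vee\neg z$. Therefore $\varphi_y$ is valid on $\mathfrak F(G_N)$.

Take new variables $q_0,q_1,\dots$. Let $\Sigma$ consist of $\eta$, the formulae $\Box C$ for $C\in\Pi(\iota,\rho)$, and
$$\Box(\sigma\to q_0),\qquad \Box(\mathsf{acc}\wedge p_n\wedge\Diamond q_j\to q_{j+1}),\qquad \Box(\tau\to\neg q_j)\qquad(j\ge0).$$
Any finite subset of $\Sigma$ is satisfied at $w$ in $\mathfrak F(G_N)$ for large $N$: make every $p_k$ true everywhere, and make $q_j$ true at $x_j$ only.

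On the other hand, $\Sigma$ is not satisfiable on any frame for $\varphi_y$. At a point satisfying $\Sigma$, interpreting $z$ as the union of the $q_j$ would make $\neg\varphi_y$ true.

By first-order compactness, $\varphi_y$ is not elementary. Moreover, $\Sigma$ is consistent in $\mathbf K+\varphi_y$, so it is satisfied in the canonical model. The canonical frame therefore does not validate $\varphi_y$. ∎

**Corollary 5.5.** *Let $X$ be a class of formulae which contains all successes of $\mathrm{SQEMA}^{\mathrm{mon}}$, and each member of which is elementary or canonical. Then $X$ is EXPTIME-hard, and so is not decidable in polynomial time.*

*Proof.* By Theorem 5.4, $\varphi_y\in X$ iff $y\notin L$. The class EXPTIME is closed under complement, and differs from P by the time hierarchy theorem [14]. ∎

## 6. Concluding remarks and further work

The bounds above depend on the rules of the algorithm to different degrees.

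**Additional rules.** Theorem 3.3 applies to every extension which removes the original variables one at a time and preserves equivalence in the remaining ones. It does not cover methods which introduce new variables or eliminate several simultaneously. Theorem 4.3 concerns the published rules. A subsumption rule, for instance, would invalidate Lemma 4.1.

**Semantic tests.** Section 5 uses monotonicity only to disregard valid equations. Its results therefore hold also for SQEMA with a rule deleting valid equations, and for every stronger algorithm. We do not claim them for the core algorithm.

**Upper bounds.** We have not proved that success of the core algorithm is in PSPACE. We also leave open whether its successes always have first-order equivalents of polynomial quantifier rank. By Theorem 5.3, a positive answer would give a superpolynomial gap in succinctness between the successes of the two versions.
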